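\documentclass[11pt, a4paper]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\bm}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Undecidability of the Hegselmann-Krause dynamics on a torus]{The Hegselmann-Krause dynamics on a two-dimensional torus can simulate every Turing machine}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Hegselmann-Krause dynamics on flat square tori, with identical agents and the Euclidean distance. Every trajectory converges. Nevertheless, on a two-dimensional torus of suitable integer side length, a fixed number of agents can simulate any Turing machine. For rational initial opinions on this torus, it is undecidable whether the influence graph ever stops changing, and the limiting opinions cannot be computed even to a certain fixed accuracy. We also show that the influence graph on a circle can return to an earlier state, which answers a question of Hegarty, Martinsson and Wedin.
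\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

In the bounded confidence model of Hegselmann and Krause \cite{HK}, or HK-model, each of $n$ agents repeatedly replaces its opinion by the average of all opinions within unit distance of its own. We take the opinions to lie on the flat torus $\T_p^d=(\R/p\Z)^d$, where $p>2$, and write $\delta$ for the Euclidean distance on it. Let $\bm{x}_t=(x_t(1),\dots,x_t(n))$ be the configuration at time $t$ and put $\mathcal{N}_t(i)=\{j:\delta(x_t(i),x_t(j))\le 1\}$. For $j\in\mathcal{N}_t(i)$, exactly one vector $v_t(i,j)\in\R^d$ of length at most one represents $x_t(j)-x_t(i)$. The update rule is
\begin{equation}\label{eq:update}
x_{t+1}(i)=x_t(i)+\Delta_t(i),\qquad \Delta_t(i)=\frac{1}{|\mathcal{N}_t(i)|}\sum_{j\in\mathcal{N}_t(i)}v_t(i,j).
\end{equation}
We say that $i$ \emph{sees} the members of $\mathcal{N}_t(i)$. The \emph{influence graph} joins the pairs of agents who see each other. A \emph{cluster} is a set of agents with a common opinion, and a configuration is \emph{frozen} if it is fixed by (\ref{eq:update}).

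In Euclidean space the outcome of the dynamics can be found by running them. Every configuration freezes after $O(n^3)$ steps on the line \cite{BBCN, MT}, and after $O(n^4)$ steps in any dimension \cite{M}. On the circle $\T^1_p$ the agents may move forever, but Hegarty, Martinsson and Wedin \cite{HMW} proved that they converge; see also \cite{CFN}. The heart of their proof is that the influence graph, with its edges oriented along the circle, changes only $O(n^4)$ times. After the last change the dynamics are linear, and so the limit can still be computed (Remark \ref{rem:circle}). They asked whether their methods extend to other spaces, higher-dimensional tori in particular, and whether the influence graph on the circle can ever return to a state which it has left.

Convergence itself extends to tori without much difficulty, and so does the eventual constancy of the graph for most side lengths.

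\begin{proposition}\label{prop:converge}
For all $d$, $n$ and $p>2$, every trajectory of (\ref{eq:update}) on $\T_p^d$ converges. If $p^2$ is irrational, then its influence graph is eventually constant.
\end{proposition}

Our main result is that, without the arithmetic hypothesis, the behaviour in dimension two is entirely different from that on the circle. The graph can change forever, and its changes can carry out an arbitrary computation, whose result determines the limit. Turing machines are understood to start on an empty tape.

\begin{theorem}\label{thm:main}
There are integers $p\ge3$ and $n$, a frozen configuration $\bm{x}^*$ of $n$ agents on $\T_p^2$ with rational coordinates, and an algorithm which assigns to every Turing machine $\mathfrak{M}$ two rational configurations $\bm{x}^{\mathfrak{M}}$ and $\tilde{\bm{x}}^{\mathfrak{M}}$ of $n$ agents, as close to $\bm{x}^*$ as desired, with the following properties.
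\begin{enumerate}[(a)]
\item The trajectory of $\bm{x}^{\mathfrak{M}}$ converges to $\bm{x}^*$. If $\mathfrak{M}$ does not halt, its influence graph changes at every time step. If $\mathfrak{M}$ halts, the graph changes at every step up to some time and is constant thereafter.
\item If $\mathfrak{M}$ does not halt, the trajectory of $\tilde{\bm{x}}^{\mathfrak{M}}$ converges to $\bm{x}^*$. If $\mathfrak{M}$ halts, the limit of some agent $i$ is at distance at least $\frac{1}{8n^4}$ from $x^*(i)$.
\end{enumerate}
\end{theorem}

Thus, for rational configurations of this fixed number of agents on this fixed torus, it is undecidable whether the influence graph is eventually constant. When it is, the number of changes has no computable bound in terms of the input, let alone a bound in terms of $n$. Moreover, although the limit always exists, no algorithm finds it with an error below $\frac{1}{16n^4}$. The same statements hold on $\T_p^d$ for every $d\ge2$, since one can set the remaining coordinates to zero. For $d\ge3$ it is also undecidable whether two given agents ever agree (Remark \ref{rem:agree}). The numbers $p$ and $n$ in our construction are enormous, and the examples depend on certain distances being exactly one. We make no claim about typical initial data.

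Irregular behaviour has recently been found in the \emph{heterogeneous} model, where agents have different confidence radii. There, trajectories need not converge \cite{ET} and the influence digraph need not stabilise \cite{HOW}. Simulations of Turing machines are known for piecewise affine maps \cite{KCG, BBKPT}, and for Chazelle's diffusive influence systems \cite{C}, in which one is free to design the rule that determines who listens to whom. In Theorem \ref{thm:main} all agents obey the same symmetric rule, an energy decreases at every step, and the machine is specified by the initial opinions alone. We know of no earlier undecidability result in this setting. Our starting point is an observation made by Chazelle and Wang \cite{CW} about systems with closed-minded agents: along a convergent trajectory, an edge can keep switching only if its length tends to exactly one.

The proof of Theorem \ref{thm:main} has two parts. Suppose an agent is displaced vertically from an equilibrium in which it has a neighbour at horizontal distance exactly one on either side. It sees these two only when its height equals theirs. Their pulls then cancel, and their only effect is to increase the denominator in (\ref{eq:update}). This leads to the map
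\begin{equation}\label{eq:Phi}
\Phi(\bm{y})_i=\begin{cases}(W\bm{y})_i/D,&\text{if } y_i\ne0,\\ (W\bm{y})_i/(D+2),&\text{if } y_i=0,\end{cases}
\end{equation}
where $W$ is a symmetric integer matrix and $D$ is a positive integer. In the first part we find a single $W$ for which $\Phi$ simulates a universal machine, whatever the value of $D\ge2$. In the second part we realise every symmetric matrix with even entries by a configuration in two dimensions. Here the difficulty is that the graph must be a unit disc graph, and no agent can be held in place by decree. We put a copy of one tiny point set at each site of a lattice with many unit vectors. The matrix is encoded by the pairs of points whose difference is perpendicular to one of these vectors, and the points are kept apart by an explicit arrangement of larger clusters.

Section \ref{sect:converge} contains the proof of Proposition \ref{prop:converge} and a small example in which the graph never settles. Theorem \ref{thm:main} is proved in Section \ref{sect:main}. In Section \ref{sect:circle} we show that the influence graph on a circle can return to an earlier state, and Section \ref{sect:open} lists some open problems.

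\section{Convergence on tori}\label{sect:converge}

We use the customary energy \cite{RMF, BBCN, HMW},
\[
E(\bm{x})=\sum_{i=1}^n\sum_{j=1}^n\min\{1,\delta(x(i),x(j))^2\}.
\]
Its decrease is proved just as in Euclidean space. Drop the index $t$ and sum over the ordered pairs $(i,j)$ with $j\in\mathcal{N}(i)$, including those with $i=j$. Since $v(j,i)=-v(i,j)$, the update rule gives
\begin{align*}
E(\bm{x}_{t+1})-E(\bm{x}_t)&\le\sum_{(i,j)}\left(|v(i,j)+\Delta(j)-\Delta(i)|^2-|v(i,j)|^2\right)\\
&=\sum_{(i,j)}|\Delta(j)-\Delta(i)|^2-4\sum_i|\mathcal{N}(i)|\,|\Delta(i)|^2=-\sum_{(i,j)}|\Delta(i)+\Delta(j)|^2 .
\end{align*}
Keeping the diagonal terms, and writing $\|\bm{\Delta}_t\|^2=\sum_i|\Delta_t(i)|^2$, we obtain
\begin{equation}\label{eq:energy}
E(\bm{x}_{t+1})\le E(\bm{x}_t)-4\|\bm{\Delta}_t\|^2 .
\end{equation}
As in \cite{CW}, the next argument exploits the fact that only finitely many affine maps occur.

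\begin{proof}[Proof of Proposition \ref{prop:converge}]
Represent the opinions by points of $[0,p)^d$. Then $v_t(i,j)=x_t(j)-x_t(i)+pk_{ij}$ with $k_{ij}\in\{-1,0,1\}^d$. There are finitely many possibilities for the graph $G_t$ together with its labels $k_{ij}$. Each labelled graph $G$ gives a convex quadratic function
\[
E_G(\bm{x})=\sum_{(i,j)\in G}|x(j)-x(i)+pk_{ij}|^2+\#\{(i,j)\notin G\},
\]
and $E(\bm{x}_t)=E_{G_t}(\bm{x}_t)$. A nonnegative quadratic function exceeds its minimum by at most a constant times the squared norm of its gradient. The $i$-th component of $\nabla E_{G_t}(\bm{x}_t)$ is $-4|\mathcal{N}_t(i)|\Delta_t(i)$. Hence, for some $C$ independent of $t$,
\[
0\le E(\bm{x}_t)-\min E_{G_t}\le C\|\bm{\Delta}_t\|^2 .
\]
By (\ref{eq:energy}), $E(\bm{x}_t)$ decreases to a limit $E_\infty$ and $\bm{\Delta}_t\to\bm{0}$. The numbers $\min E_{G_t}$ lie in a finite set, so they equal $E_\infty$ for large $t$. For such $t$ we have $E(\bm{x}_t)-E_\infty\le\frac C4(E(\bm{x}_t)-E(\bm{x}_{t+1}))$. Thus $E(\bm{x}_t)-E_\infty$ decays exponentially, so does $\|\bm{\Delta}_t\|$, and the trajectory converges.

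Now lift the trajectory to a convergent one in $(\R^d)^n$, and suppose that some edge appears and disappears infinitely often. Its limiting length is one. Some labelled graph containing it occurs infinitely often, and the limit satisfies the equations $\sum_{j\in\mathcal{N}(i)}(x(j)-x(i)+pk_{ij})=0$ of that graph. On each connected component these equations determine the positions up to a translation, so all edge vectors lie in $p\,\mathbb{Q}^d$. Therefore $1\in p^2\mathbb{Q}$.
\end{proof}

\begin{rem}\label{rem:circle}
On a circle, with rational $p$ and rational initial opinions, the limit can be computed exactly. While the oriented graph is fixed, the update is affine, with a reversible stochastic matrix as its linear part. So each difference of lifted opinions is a finite sum $\sum_k c_k\lambda_k^t$ with real algebraic $c_k$ and $\lambda_k$. By comparing dominant terms, separately for even and odd $t$, one can decide whether the graph will change again. By \cite{HMW} the answer is eventually no, and linear algebra then gives the limit. Thus two is the least dimension in which either part of Theorem \ref{thm:main} can hold.
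\end{rem}

\begin{example}\label{ex:small}
On $\T_6^2$, place a cluster at each point $(i,3j/4)$, where $0\le i<6$ and $0\le j<8$. As $j$ increases, let the sizes be $4,2,4,2,\dots$ in the even columns and $6,3,6,3,\dots$ in the odd ones. This configuration of $180$ agents is frozen. Displace the clusters in each even column vertically by $\epsilon(1,-1,0,-1)$, repeated with period four, where $0<|\epsilon|<1/8$. A cluster in an even column sees the two adjacent columns precisely when its displacement is zero. All horizontal pulls cancel and the odd columns stay where they are. The new displacements are
\[
\epsilon\left(\frac{-2+4-2}{8},\ \frac{4-2+0}{10},\ \frac{-2+0-2}{8+12},\ \frac{0-2+4}{10}\right)=-\frac{\epsilon}{5}\,(0,-1,1,-1).
\]
This is the original pattern, rescaled and shifted by two places. So the influence graph alternates between two states forever.
\end{example}

\section{Proof of Theorem \ref{thm:main}}\label{sect:main}

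The first step is to compute with the map (\ref{eq:Phi}). Storing a counter in an exponent is a standard device in simulations by piecewise affine maps; compare \cite{KCG, BBKPT}. Our constraints are that $W$ must be symmetric and must not depend on $D$. Coordinates will be indexed by $0,1,\dots,m$, and coordinate $0$ will serve as an alarm. The \emph{zero set} of $\bm{y}$ is $\{i:y_i=0\}$.

\begin{proposition}\label{prop:machine}
There is a symmetric matrix $W$ with even integer entries which has the following property. Given an integer $D\ge2$, a Turing machine $\mathfrak{M}$ and $\iota\in\{0,1\}$, one can compute a rational vector whose orbit under $\Phi$ behaves as follows.
\begin{enumerate}[(i)]
\item If $\mathfrak{M}$ does not halt, then $y_0$ is always zero and the zero set changes at every step.
\item If $\mathfrak{M}$ halts and $\iota=0$, then $y_0$ is always zero. The zero set changes at every step up to some time and is constant thereafter.
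\item If $\mathfrak{M}$ halts and $\iota=1$, then $y_0\ne0$ at some time.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Counter networks.} A counter network consists of integer variables $h_1,\dots,h_q$, called counters, and a finite list of tests. One test, $T_0$, is always false. Every other test is a conjunction of conditions of the form `$h_k$ equals a given integer'. Different tests may have identical conditions. Each counter is driven by two different tests $T_k^+$ and $T_k^-$, and all counters are updated simultaneously by
\begin{equation}\label{eq:network}
h_k\leftarrow h_k+[T_k^+]-[T_k^-],
\end{equation}
where $[T]\in\{0,1\}$ is the truth value of $T$.

A \emph{bit} is a counter with initial value in $\{0,1\}$ for which $T_k^-$ is `$h_k=1$'. Its new value is $[T_k^+]$. Any Boolean function of some bits, and of the truth values of some conditions `$h_k=0$', can be written into a bit with a delay of three steps. At the first step the arguments are copied into bits. At the second, one bit for each possible assignment of the arguments records whether that assignment occurred. At the third, one tests that the bits of all assignments at which the function vanishes are zero.

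By Minsky's theorem \cite[Chapter 14]{Mi}, there is a fixed machine with finitely many states and two registers, which can be incremented, decremented and tested for zero, such that from $\mathfrak{M}$ one can compute an input on which this machine halts if and only if $\mathfrak{M}$ does. We may assume that it has one halting state, different from the initial state. Take a counter for each register and a bit for each state. At time $4t$ the state bit of the machine's $t$-th configuration will be $1$ and the others $0$. At all other times every state bit will be $0$. As above, compute output bits which say whether to increment or decrement each register and which state comes next, all outputs being $0$ if no state bit is $1$. They are available at time $4t+3$, and they update the registers and the state bits at time $4t+4$. Initially the auxiliary bits are given the values which result from all arguments being $0$.

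We add a bit with constant value $\iota$, and an \emph{alarm counter} $h_1$ with initial value $0$. The alarm counter is incremented when $\iota=1$ and the output bit for the halting state is $1$, and $T_1^-=T_0$. Then we add to every test the condition that the halting state bit is $0$. Until the halting state is reached, some test is true at every step, since some assignment of the arguments occurs. From then on all tests are false. The alarm counter becomes nonzero if and only if $\mathfrak{M}$ halts and $\iota=1$.

Finally, replace each occurrence of a condition `$h_k=a$' by `$h=0$', where $h$ is a new counter, driven by $T_k^{\pm}$ and initially equal to $h_k-a$. Now every condition compares a counter with zero, every counter is read by at most one test, and every test drives some counter. Only the initial values depend on $\mathfrak{M}$ and $\iota$.

\smallskip
\emph{Step 2: The matrix.} Let $L\ge4q$ be a power of two. Give each test a block of $L$ coordinates, and let $1,\dots,m$ enumerate the coordinates of all blocks. Using the columns of a Hadamard matrix of order $L$, choose pairwise orthogonal vectors $\bm{f}_k,\bm{g}_k,\bm{s}_k,\bm{d}_k$, $1\le k\le q$, each with entries $\pm1$ on one block and $0$ elsewhere. The block of $\bm{f}_k$ is that of $T_k^+$, the block of $\bm{g}_k$ is that of $T_k^-$, and the block of $\bm{s}_k$ is that of $T_0$. The block of $\bm{d}_k$ is that of the test which reads $h_k$, or of $T_0$ if there is none. With $\bm{e}_0$ the basis vector of coordinate $0$, put
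\[
W=V+V^T,\qquad V=2\bm{e}_0\bm{d}_1^T+\sum_{k=1}^q2^k\left((\bm{s}_k+\bm{d}_k)\bm{f}_k^T+(\bm{s}_k-\bm{d}_k)\bm{g}_k^T\right).
\]
Let $c=D/(D+2)$, so that $\frac12\le c<1$. We say that $\bm{y}$ \emph{encodes} $(h_1,\dots,h_q)$ if
\begin{equation}\label{eq:encode}
\bm{y}=\sum_k\left((a_k+b_k)\bm{s}_k+(a_k-b_k)\bm{d}_k\right),\qquad a_k,b_k>0,\qquad a_k/b_k=c^{h_k},
\end{equation}
and
\begin{equation}\label{eq:separate}
(1-c)\min\{a_k,b_k\}>2\sum_{l<k}(a_l+b_l)\quad\text{for all }k.
\end{equation}
Any counter values can be encoded by a rational vector: take $b_k=\rho^k$ with $\rho$ a large integer. Note that (\ref{eq:separate}) is preserved if, for each $k$, the numbers $a_k$ and $b_k$ are multiplied by factors in $[2^{k-1},2^k]$.

Suppose that $\bm{y}$ encodes the counters. At any coordinate, the $k$-th term of (\ref{eq:encode}) is either zero or has absolute value between $(1-c)\min\{a_k,b_k\}$ and $2(a_k+b_k)$. By (\ref{eq:separate}), a coordinate vanishes only if all the terms vanish there. Hence $\bm{y}$ vanishes on the blocks of the true tests, and nowhere on the blocks of the false ones. It follows that
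\begin{equation}\label{eq:odd}
\Phi(\bm{y})=\frac{2L(a_1-b_1)}{D+2}\,\bm{e}_0+\frac{2L}{D}\sum_k2^k\left(c^{[T_k^+]}a_k\bm{f}_k+c^{[T_k^-]}b_k\bm{g}_k\right).
\end{equation}
Coordinate $0$ of this vector is nonzero if and only if $h_1\ne0$.

Suppose that $h_1=0$. Every block contains some $\bm{f}_k$ or $\bm{g}_k$, and never both for the same $k$. So, by (\ref{eq:separate}) again, the zero set of (\ref{eq:odd}) is $\{0\}$. Therefore $\Phi(\Phi(\bm{y}))$ has the form (\ref{eq:encode}), with $a_k$ and $b_k$ replaced by
\[
\frac{2L^2}{D^2}\,4^kc^{[T_k^+]}a_k\qquad\text{and}\qquad\frac{2L^2}{D^2}\,4^kc^{[T_k^-]}b_k .
\]
It encodes the result of (\ref{eq:network}).

Start from a vector encoding the initial counter values. As long as $h_1=0$, the zero set at time $2t$ consists of $0$ and the blocks of the tests which are true at step $t$ of the network. At time $2t+1$ it is $\{0\}$. Together with Step 1, this gives (i)--(iii).
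\end{proof}

The second step is geometric. For an integer $K\ge2$, put
\[
N=5^K,\qquad \Gamma=N^{-1}\Z^2,\qquad U=\{u\in\Gamma:|u|=1\},\qquad S(v)=\sum_{u\in U:\ \langle u,v\rangle>0}u\quad(v\in\R^2).
\]
To see the role of $S$, imagine a copy of a very small point set at every site of $\Gamma$. To first order, the point $\zeta$ of one copy sees the point $\zeta'$ of the copy translated by $u\in U$ when $\langle u,\zeta-\zeta'\rangle>0$. The total pull of these copies of $\zeta'$ on $\zeta$ is then $S(\zeta-\zeta')$. We shall balance such pulls against a linear attraction towards the site. The next proposition supplies weighted points which, in this approximation, are in equilibrium and also hold a prescribed set of weightless points in equilibrium.

\begin{proposition}\label{prop:scaffold}
There are arbitrarily large $K$ with the following property. For every finite set $Z\subset2\Z^2$ there are a vector $P$, and a finite set $\mathcal{S}\subset\R^2$ disjoint from $P+Z$ with positive integer weights $\mu(\cdot)$, such that every $\zeta\in\mathcal{S}\cup(P+Z)$ satisfies
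\begin{equation}\label{eq:balance}
\zeta=\sum_{\zeta'\in\mathcal{S}}\mu(\zeta')\,S(\zeta-\zeta')
\end{equation}
and
\begin{equation}\label{eq:gap}
|\langle u,\zeta-\zeta'\rangle|\ge\tfrac13\quad\text{for all }u\in U\text{ and }\zeta'\in\mathcal{S}\setminus\{\zeta\}.
\end{equation}
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb{C}$ and let $\omega=(3+4i)/5$. By unique factorisation of Gaussian integers, $U$ consists of the $4(2K+1)$ numbers $i^j\omega^k$ with $0\le j<4$ and $|k|\le K$, and $\arg\omega=\frac{\pi}{2}\vartheta$ with $\vartheta$ irrational. Choose $K\ge2$ so that $K+1$ is the denominator of a continued fraction convergent of $\vartheta$. For $1\le|k|\le K$, the distance from $k\vartheta$ to $\Z$ then exceeds $\frac{1}{2(K+1)}$. So every $u\in U$ which is not on an axis makes an angle greater than $\frac{\pi}{4(K+1)}$ with both axes. Let
\[
H=\sum_{u\in U:\ u_2>0}u_2=\sum_{|k|\le K}\left(|\operatorname{Re}\omega^k|+|\operatorname{Im}\omega^k|\right)\ge2K+1 .
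\]
Since $\frac{\pi(2K+1)}{4(K+1)}>\frac54$, we get
\begin{equation}\label{eq:cone}
H|u_2|\ge\tfrac54\max\{|u_1|,|u_2|\}\quad\text{for all }u\in U\text{ with }u_2\ne0.
\end{equation}
Call $v$ \emph{steep} if $0<H|v_1|<\frac54|v_2|$, and \emph{flat} if $0<H|v_2|<\frac54|v_1|$. If $v$ is steep and $u_2\neq0$, then $\langle u,v\rangle$ has the sign of $u_2v_2$. As $U$ has the symmetries of a square,
\begin{equation}\label{eq:S}
S(v)=(\sgn v_1,\,H\sgn v_2)\ \text{ for steep }v,\qquad S(v)=(H\sgn v_1,\,\sgn v_2)\ \text{ for flat }v,
\end{equation}
and no steep or flat vector is perpendicular to an element of $U$.

Choose a positive even integer $\nu$ with $Z\subset[-\nu,\nu]^2$, and a large integer $\Omega$. Let $j$ range over the $\nu$ odd integers with $|j|<\nu$. The set $\mathcal{S}$ consists of the points
\[
\begin{array}{ll}
O=\nu(1,H),&\text{of weight }\Omega,\\[2pt]
A_j=(\Omega+\nu)(1,-H)+j(1,H)+\nu(H,\sgn j),&\text{of weight }1,\\[2pt]
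B_j=\Omega(-1,H)+j(H,1)+\nu(0,2H),&\text{of weight }1,\\[2pt]
Q=(\Omega+\nu)(-1,-H)+\nu(-H,0),&\text{of weight }\nu,
\end{array}
\]
and we take $P=\Omega(1,H)+\nu(H+1,2H)$.

As $\Omega\to\infty$, the four groups $\{A_j\}$, $\{B_j\}$, $\{Q\}$ and $P+Z$ stay within bounded distance of the corners of the rectangle $\Omega(\pm1,\pm H)$, and $O$ stays within bounded distance of its centre. For large $\Omega$, a difference between opposite corners, or between a corner and $O$, is steep. Along the four sides, the coordinate of the difference which remains bounded is, for $z\in Z$,
\begin{equation}\label{eq:sides}
\begin{aligned}
(P+z-A_j)_1&=z_1-j,&\qquad (B_j-Q)_1&=jH+\nu(H+1),\\
(P+z-B_j)_2&=z_2-j,&\qquad (A_j-Q)_2&=jH+\nu\sgn j .
\end{aligned}
\end{equation}
Each of these has absolute value at least one. The differences in the first row are steep and those in the second row are flat. Differences between two of the $A_j$ are steep, and differences between two of the $B_j$ are flat.

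For every integer $a$ with $|a|\le\nu$ we have $\sum_j\sgn(a-j)=a$. Hence (\ref{eq:S}) gives the following contributions to the right-hand side of (\ref{eq:balance}).
\[
\begin{array}{c|cccc}
\zeta&\text{from }O&\text{from the }A\text{'s}&\text{from the }B\text{'s}&\text{from }Q\\ \hline
O&0&\nu(-1,H)&\nu(1,-H)&\nu(1,H)\\
A_j&\Omega(1,-H)&j(1,H)&\nu(1,-H)&\nu(H,\sgn j)\\
B_j&\Omega(-1,H)&\nu(-1,H)&j(H,1)&\nu(1,H)\\
Q&\Omega(-1,-H)&\nu(-H,0)&\nu(-1,-H)&0\\
P+z&\Omega(1,H)&(z_1,\nu H)&(\nu H,z_2)&\nu(1,H)
\end{array}
\]
Each row adds up to $\zeta$, which proves (\ref{eq:balance}).

For points in different groups, $|\langle u,\zeta-\zeta'\rangle|$ either tends to infinity with $\Omega$ or is the absolute value of one of the numbers (\ref{eq:sides}). A difference $v$ between two of the $A_j$ has $|v_1|\ge2$ and $|v_2|\ge H|v_1|$. So $|\langle u,v\rangle|\ge2$ if $u_2=0$, and otherwise (\ref{eq:cone}) gives $|\langle u,v\rangle|\ge2(H|u_2|-|u_1|)\ge\frac{1}{2\sqrt2}$. The $B_j$ are treated by exchanging the coordinates. This proves (\ref{eq:gap}).
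\end{proof}

We can now realise the map $\Phi$ exactly.

\begin{proposition}\label{prop:realise}
Let $W$ be a symmetric matrix with even integer entries, indexed by $0,\dots,m$. There are integers $p\ge3$, $n$ and $D\ge2$, a number $\eta>0$ and configurations $\bm{x}(\bm{y})$ of $n$ agents on $\T_p^2$, for $\bm{y}\in\R^{m+1}$, with the following properties. The configuration $\bm{x}^*=\bm{x}(\bm{0})$ is rational and frozen, and $\bm{x}(\bm{y})$ is obtained from it by displacing each agent vertically by a fixed one of the quantities $0,\pm y_0,\dots,\pm y_m$. Whenever $\|\bm{y}\|_\infty\le\eta$:
\begin{enumerate}[(i)]
\item If $y_0=0$, then (\ref{eq:update}) maps $\bm{x}(\bm{y})$ to $\bm{x}(\Phi(\bm{y}))$, and $\|\Phi(\bm{y})\|_\infty\le(1-\frac1n)\|\bm{y}\|_\infty$. For such $\bm{y}$, the influence graph of $\bm{x}(\bm{y})$ and the zero set of $\bm{y}$ determine each other.
\item If $y_0\ne0$, then some agent of $\bm{x}(\bm{y})$ moves a distance at least $\frac{1}{2n}$ at the next step.
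\end{enumerate}
\end{proposition}

\begin{proof}
Define a character of $\Gamma$ by $\chi((a,b)/N)=(-1)^a$, and let $e=(1,0)$. Since $N$ is odd, $\chi(e)=-1$. Also, if $a^2+b^2=N^2$ then exactly one of $a,b$ is odd, so a quarter turn reverses the sign of $\chi$ on $U$. Call a pair $\pm u\subset U$ a \emph{direction}. There are $4K+2$ directions, and $\chi$ takes each of its two values on exactly half of them.

\smallskip
\emph{Step 1: Encoding $W$ by a point set.} Choose a positive even integer $R\ge\max|W_{ij}|$. Form a bipartite multigraph with vertices $0,\dots,m$ and $0',\dots,m'$, in which every $i$ is joined to every $j'$ by $R$ edges. It is connected, loopless and regular of degree $(m+1)R$.

Fix a large $K$ as in Proposition \ref{prop:scaffold}. Let $u^*$ be one of the vectors $i^j\omega^K$ with $|u_2^*|>|u_1^*|$. The coordinates of $Nu^*$ are coprime. Assign to the edges $f$ of the multigraph distinct directions $\pm u_f$, other than $\pm e$ and $\pm u^*$, in such a way that
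\begin{equation}\label{eq:signs}
\sum_{f\text{ joining }i\text{ and }j'}\chi(u_f)=W_{ij}.
\end{equation}
This is possible for large $K$, because $R$ and $W_{ij}$ are even.

We use the standard embedding of the mod $2$ homology cover of a graph in a hypercube. Fix a vertex $w_0$. Let $X$ be the family of edge sets $F$ whose boundary modulo $2$ equals $w_0+w$ for some vertex $w=\pi(F)$, possibly $w_0$ itself. The fibres of $\pi$ are cosets of the cycle space, so they all have the same size. For $F\in X$, the set $F\triangle\{f\}$ belongs to $X$ if and only if $f$ is incident with $\pi(F)$, and it then lies over the other end of $f$. Put
\[
z_F=\sum_{f\in F}t_fu_f^\perp,
\]
where $u^\perp$ denotes $u$ turned through a right angle and the $t_f$ are integer multiples of $2N^2$. Choosing $(t_f)$ outside finitely many hyperplanes, we ensure that for $F\ne F'$ and $u\in U$,
\begin{equation}\label{eq:ties}
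\langle u,z_F-z_{F'}\rangle=0\quad\Longleftrightarrow\quad F\triangle F'=\{f\}\text{ for an edge $f$ with }u=\pm u_f .
\end{equation}
All these inner products are even integers.

Choose $F^*\in X$ with $\pi(F^*)=0$. We add one more point $z_\star\in2\Z^2$, with
\begin{equation}\label{eq:trip}
\langle u^*,z_\star-z_{F^*}\rangle=-2/N .
\end{equation}
By coprimality there are infinitely many such points. Taking one far enough away, we have $|\langle u,z_\star-z_F\rangle|\ge1$ for all $u\in U$ and $F\in X$, except when $F=F^*$ and $u=\pm u^*$.

Apply Proposition \ref{prop:scaffold} to $Z=\{z_F:F\in X\}\cup\{z_\star\}$. We call the elements $\alpha$ of $X\cup\{\star\}\cup\mathcal{S}$ \emph{types}. Let $\zeta_\alpha=P+z_\alpha$ for $\alpha\in X\cup\{\star\}$, and $\zeta_\alpha=\alpha$ for $\alpha\in\mathcal{S}$. For distinct types we then have
\begin{equation}\label{eq:allgaps}
|\langle u,\zeta_\alpha-\zeta_\beta\rangle|\ge\tfrac13,\quad\text{apart from the zeros in (\ref{eq:ties}) and the case (\ref{eq:trip}).}
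\end{equation}

\smallskip
\emph{Step 2: An equilibrium for a prescribed graph.} Let $M$ be a large integer. Asymptotic notation will refer to $M\to\infty$ with all earlier choices fixed. Put $m_\alpha=M\mu(\alpha)$ for $\alpha\in\mathcal{S}$, and $m_\alpha=1$ for the other types. Let $\Gamma'=\Gamma+\frac{1}{2N}(1,1)$. This set contains no unit vector, since a sum of two odd squares is not divisible by four. Let $J$ be the number of its points in the unit disc, and put $\epsilon=1/(JM)$.

We first work with a periodic configuration in the plane. At each point of $\Gamma'$ we place a cluster of $M^2$ agents, called \emph{ballast}. For each site $\gamma\in\Gamma$ and each type $\alpha$, we place a cluster $(\gamma,\alpha)$ of $m_\alpha$ agents at $\gamma+\epsilon\xi_\alpha$, where the $\xi_\alpha$ are to be determined. We prescribe that $(\gamma,\alpha)$ is adjacent to the ballast at the points of $\Gamma'$ within distance one of $\gamma$, and that it is adjacent to $(\gamma+u,\beta)$ precisely when
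\begin{equation}\label{eq:graph}
|u|<1,\qquad\text{or}\quad u\in U\text{ and }\langle u,\zeta_\beta-\zeta_\alpha\rangle<0,\qquad\text{or}\quad u=\pm e\text{ and }\beta=\alpha .
\end{equation}
This relation is symmetric. Let $n_{\alpha\beta}=n_{\beta\alpha}$ be the number of $u\in\Gamma$ satisfying (\ref{eq:graph}). The vectors from $(\gamma,\alpha)$ to the adjacent agents sum to zero if and only if
\begin{equation}\label{eq:equilibrium}
\sum_\beta m_\beta S(\zeta_\alpha-\zeta_\beta)+\epsilon\sum_\beta m_\beta n_{\alpha\beta}(\xi_\beta-\xi_\alpha)-M\xi_\alpha=0 .
\end{equation}
The last term is the pull of the ballast, as $JM^2\epsilon=M$. Divide by $M$ and use (\ref{eq:balance}). We see that for large $M$ this linear system has a unique solution, that the solution is rational, and that $\xi_\alpha=\zeta_\alpha+o(1)$. Multiplying (\ref{eq:equilibrium}) by $m_\alpha$ and summing over $\alpha$ gives $\sum_\alpha m_\alpha\xi_\alpha=0$, since $S$ is odd. Hence the pulls of the clusters $(\gamma,\alpha)$ on any ballast agent also cancel.

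\smallskip
\emph{Step 3: Making it the influence graph.} The equilibrium equations of a fixed graph are preserved by linear maps of the plane. We use this to stretch the configuration slightly in the vertical direction. The vector from $(\gamma,F^*)$ to $(\gamma+u^*,\star)$ is $v=u^*+\epsilon(\xi_\star-\xi_{F^*})$. By (\ref{eq:trip}), $|v|^2=1-4\epsilon/N+o(\epsilon)$. Therefore $(v_1,sv_2)$ is a unit vector for some
\[
s=1+\sigma\epsilon+o(\epsilon),\qquad\text{where}\quad 0<\sigma=\frac{2}{N(u_2^*)^2}\le\frac4N<\frac13 .
\]
Choose a rational point of the unit circle within distance $\epsilon^2$ of $(v_1,sv_2)$, and let $\Lambda$ be the linear map which fixes $e$ and sends $v$ to this point. It is rational, and $\Lambda=\operatorname{diag}(1,1+\sigma\epsilon)+o(\epsilon)$.

Apply $\Lambda$ to the whole configuration. For $u\in U$, the squared distance from $(\gamma,\alpha)$ to $(\gamma+u,\beta)$ becomes
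\[
1+2\epsilon\left(\sigma u_2^2+\langle u,\zeta_\beta-\zeta_\alpha\rangle\right)+o(\epsilon).
\]
If the inner product has absolute value at least $\frac13$, then it determines the sign of the bracket. If it is zero and $u\neq\pm e$, then the bracket is positive. By (\ref{eq:allgaps}), the only remaining pairs are
\begin{equation}\label{eq:critical}
\{(\gamma,\alpha),(\gamma+e,\alpha)\}\qquad\text{and}\qquad\{(\gamma,F^*),(\gamma+u^*,\star)\},
\end{equation}
and these are at distance exactly one. The distances for $u\in\Gamma\setminus U$, and those from $(\gamma,\alpha)$ to the ballast, stay bounded away from one.

Fix $M$ large enough. Then every cluster $(\gamma,\alpha)$ sees exactly the agents prescribed in Step 2, and (\ref{eq:critical}) lists all unit distances which involve such a cluster. The pulls of the ballast clusters on one another cancel by central symmetry. So the configuration is frozen. As $\Lambda$ is rational, there is an integer $p\ge3$ with $p\Z^2\subset\Lambda(\ker\chi)$. Let $\bm{x}^*$ be the quotient configuration on $\T_p^2$, and $n$ its number of agents.

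\smallskip
\emph{Step 4: The dynamics.} For $F\in X$, put $Y_F=y_i$ if $\pi(F)=i$, and $Y_F=-y_j$ if $\pi(F)=j'$. The fibres of $\pi$ have equal size, so
\begin{equation}\label{eq:sumzero}
\sum_{F\in X}Y_F=0 .
\end{equation}
Define $\bm{x}(\bm{y})$ by displacing each agent $(\gamma,F)$ vertically by $\chi(\gamma)Y_F$. We call these agents \emph{carriers}. The other agents are not displaced.

Let $\eta$ be small, and suppose first that $y_0=0$. Only the pairs (\ref{eq:critical}) can change their status. Pairs of the second kind do not, since $Y_{F^*}=0$. As $\chi(e)=-1$, the carrier $(\gamma,F)$ sees both of $(\gamma\pm e,F)$ if $Y_F=0$, and neither otherwise. The pulls of these two agents cancel in $\bm{x}^*$, so $\bm{x}^*$ satisfies the equilibrium equations of the new graph too. Consequently, after one step, the displacement of each agent is the average of the displacements of the agents it sees.

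By (\ref{eq:sumzero}), a site all of whose carriers are seen contributes nothing to the sum of these displacements. In particular the ballast stays in place. Now consider a cluster $(\gamma,\alpha)$ and a direction $\pm u$, and disregard for the moment the third alternative in (\ref{eq:graph}). A type $F$ with $\langle u,\zeta_F-\zeta_\alpha\rangle\ne0$ is seen at exactly one of the sites $\gamma\pm u$, while the other types $F$ are seen at neither. The character has the same value at both sites. So, by (\ref{eq:sumzero}), this direction contributes
\begin{equation}\label{eq:contribution}
-\chi(\gamma)\chi(u)\sum_{F\in X:\ \langle u,\zeta_F-\zeta_\alpha\rangle=0}Y_F .
\end{equation}
An agent seen through the third alternative has displacement zero and contributes nothing.

If $\alpha\notin X$, the sum in (\ref{eq:contribution}) is empty, and the cluster stays in place. If $\alpha\in X$, then by (\ref{eq:ties}) the sum consists of $Y_\alpha$ and, when $u=\pm u_f$ for an edge $f$ at $\pi(\alpha)$, of $Y_{\alpha\triangle\{f\}}$. The terms $Y_\alpha$ cancel when we add over all directions, since half of the directions have $\chi(u)=1$. What remains is
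\[
-\chi(\gamma)\sum_{f\ni\pi(\alpha)}\chi(u_f)\,Y_{\alpha\triangle\{f\}}=
\begin{cases}\ \ \chi(\gamma)(W\bm{y})_i,&\text{if }\pi(\alpha)=i,\\ -\chi(\gamma)(W\bm{y})_j,&\text{if }\pi(\alpha)=j',\end{cases}
\]
by (\ref{eq:signs}) and the symmetry of $W$. The same count shows that a carrier with $Y_\alpha\ne0$ sees
\[
D=JM^2+\bigl(\#\{u\in\Gamma:|u|<1\}+4K+2\bigr)\sum_\beta m_\beta-(4K+2)-(m+1)R
\]
agents, and that a carrier with $Y_\alpha=0$ sees $D+2$. Thus the next configuration is $\bm{x}(\Phi(\bm{y}))$. Every carrier sees some ballast, which gives the bound on $\|\Phi(\bm{y})\|_\infty$. Our description of the graph gives the last assertion of (i).

Finally, suppose that $y_0\ne0$. The displacement $\chi(\gamma)y_0$ of $(\gamma,F^*)$ takes both signs as $\gamma$ varies. For one of the signs, the distance to $(\gamma+u^*,\star)$ exceeds one. The latter agent has then lost exactly one of its neighbours in $\bm{x}^*$, which was at distance one, and has gained none. So the sum of the vectors to its neighbours has length at least $1-n\eta$. Taking $\eta\le\frac{1}{2n}$ proves (ii).
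\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $W$ from Proposition \ref{prop:machine}, and then $p$, $n$, $D$, $\eta$ and $\bm{x}^*$ from Proposition \ref{prop:realise}. We may assume that $\eta$ is rational and at most $\frac{1}{8n^4}$. Given $\mathfrak{M}$, compute the two vectors of Proposition \ref{prop:machine}, for $\iota=0$ and $\iota=1$. The map $\Phi$ commutes with multiplication by positive scalars, so we may scale both vectors to have norm at most $\eta$, and as small as we like. Let $\bm{x}^{\mathfrak{M}}$ and $\tilde{\bm{x}}^{\mathfrak{M}}$ be the corresponding configurations.

As long as $y_0=0$, the trajectory follows $\Phi$ and approaches $\bm{x}^*$ geometrically, and its graph changes exactly when the zero set does. This proves (a) and the first statement of (b).

If $\mathfrak{M}$ halts, the trajectory of $\tilde{\bm{x}}^{\mathfrak{M}}$ reaches a configuration $\bm{x}(\bm{y})$ with $\|\bm{y}\|_\infty\le\eta$ and $y_0\ne0$. Moving each agent by at most $\rho$ changes the energy by at most $4n^2\rho$. Hence $E(\bm{x}(\bm{y}))\le E(\bm{x}^*)+\frac{1}{2n^2}$. By (\ref{eq:energy}) and Proposition \ref{prop:realise}(ii), the next step lowers the energy by at least $\frac{1}{n^2}$. The limit, which exists by Proposition \ref{prop:converge}, therefore has energy at most $E(\bm{x}^*)-\frac{1}{2n^2}$. It must differ from $\bm{x}^*$ by at least $\frac{1}{8n^4}$ in the position of some agent.
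\end{proof}

\begin{rem}\label{rem:agree}
On $\T_p^d$ with $d\ge3$ and the same $p$, it is undecidable whether two given agents of a rational configuration ever agree. It suffices to treat $d=3$. Place $\bm{x}^{\mathfrak{M}}$ in the plane where the third coordinate is zero. Let $i$ be a carrier of a coordinate in the block of the test which sets the halting state bit. Its displacement vanishes at some time if and only if $\mathfrak{M}$ halts. Add a cluster of $n'$ agents at $(x^*(i),1)$. For small $\eta$, the other original agents keep a fixed positive distance from $(x^*(i),0)$, so the new cluster sees nobody else until $i$ is exactly at that point. One step later, $i$ and the new cluster are within distance $n/n'$ of $(x^*(i),1)$, while the other agents have moved as before. If $n'$ is large enough, independently of $\mathfrak{M}$, then $i$ and the cluster now see only each other, and they merge at the following step.
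\end{rem}

\section{Influence graphs on the circle which recur}\label{sect:circle}

By \cite{HMW}, the behaviour of Example \ref{ex:small} cannot continue forever on a circle. It can, however, continue for as long as we please if there are enough agents. So the sequence of oriented influence graphs need not be acyclic, and the last question of \cite{HMW} has a negative answer. We add two single agents to a ring of five clusters, similar to the one in Section 3 of that paper.

\begin{theorem}\label{thm:circle}
Let $p=3.96$. For every $T$ there is a configuration on $\T^1_p$ whose influence graph, oriented or not, alternates between two different graphs at times $0,1,\dots,T$.
\end{theorem}

\begin{proof}
Place $4M$ agents at $0$, clusters of $5M$ agents at each of $\pm(0.9+a)$ and $\pm(1.62+b)$, and single agents at $\pm(0.5+z)$. The dynamics preserve this symmetric form. When $a=b=z=0$, each large cluster sees the next large cluster on either side and no other. The single agent at $0.5$ sees the large clusters at $0$ and $0.9$ and no other, and symmetrically for the agent at $-0.5$. The only distance equal to one is that between the two single agents. So for small $a,b,z$ there are just two possible graphs, according as $z\le0$ or $z>0$. For both of them the update is
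\[
(a,b,z)\mapsto\left(\frac{5(a+b)}{14},\ \frac a3,\ \frac{5a}{9}\right)+O\!\left(\frac1M\right).
\]
The polynomial $\lambda^2-\frac{5}{14}\lambda-\frac{5}{42}$ has a root $\lambda\in(-1,0)$, and $(\lambda,\frac13,\frac59)$ is an eigenvector of the linear part with this eigenvalue. Start from $\epsilon$ times this vector, with $\epsilon>0$ small and fixed. For $t\le T$ we get $z_t=\frac59\epsilon\lambda^t+O_T(1/M)$. If $M$ is large, then up to time $T$ the two single agents see each other exactly at the odd times.
\end{proof}

\section{Open Problems}\label{sect:open}

Once the alarm has been set off in Theorem \ref{thm:main}(b), we control only the energy of the trajectory. We have therefore not shown that it is undecidable on a torus whether all agents reach consensus, or whether the configuration freezes in finite time. For the first of these, it would suffice to have a version of $\bm{x}^*$ which can be proved to collapse completely when disturbed.

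Our construction gives one large integer $p$, together with its multiples. Proposition \ref{prop:converge} rules out infinitely many changes of the graph when $p^2$ is irrational. For which of the remaining side lengths can they occur, and does Theorem \ref{thm:main} hold for every rational $p>2$? It would also be interesting to know how few agents suffice, and whether there is a torus on which the influence graph changes forever for a set of initial configurations of positive measure.

\end{document}
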